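# Optimal Competitive Ratios for Online Scheduling with a Finite Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems that must accept or drop each task on arrival often have some room to let tasks wait. We determine what this room is worth. Tasks with arbitrary rewards and lengths at most $L$ arrive at $M$ identical machines. At most $B$ tasks may wait, and a preempted task is lost. For all $M$, $B$ and $L$, we show that the optimal randomized competitive ratio is

$$\Theta\left(\frac{\log L}{\log(2+\min\{B/M,\ \log L\})}\right).$$

For every fixed $M$, the optimal deterministic ratio is this quantity plus $\Theta(Q/\log Q)$, where $Q=2+L^{1/M}/(M+B)$. With a large buffer, both ratios equal $(1+o(1))\ln L/\ln\ln L$, and a deterministic algorithm attains this value without ever preempting. The same leading term is optimal for a packet queue with heterogeneous values and processing requirements. The guarantees extend to unknown stochastic rewards with sublinear approximate regret.

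## 1 INTRODUCTION

An overloaded server must decide which requests to drop before it knows what will arrive next. Wang et al. [2026] study the strictest form of this problem, *online scheduling with immediate decision*. A task starts on arrival or never, and interrupting it destroys both its reward and the chance to observe that reward. Their worst-case loss is polynomial in the maximum length $L$, and they propose a finite buffer as the remedy.

Consider an inference service with room for $B$ pending requests. While requests keep coming, processor time is scarce, and the service should keep those with the highest reward per unit of length. If a pause is about to begin, space is scarce, and it should keep those with the highest reward. A clairvoyant scheduler knows how long each pause will last and fills the whole buffer accordingly. A buffer therefore helps the benchmark as well as the algorithm, and it is not clear which of them gains more.

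Wang et al. state that a large buffer makes the ratio independent of $L$. We show that no buffer does so, and we find the correct answer. Put

$$\gamma=2+\min\{B/M,\ln L\},\qquad \Phi=\frac{\ln L}{\ln\gamma},\qquad Q=2+\frac{L^{1/M}}{M+B},\qquad \Psi=\frac{Q}{\ln Q}.$$

Our contributions are as follows.

- **The Randomized Ratio for All Parameters:** The optimal ratio is $\Theta(\Phi)$, with absolute constants. A buffer improves it by at most a factor of order $\log\log L$, and $\log L$ places per machine already give this improvement.
- **The Deterministic Ratio:** The optimal ratio is $\Theta(\Psi+\Phi)$ for every fixed $M$, and $\Theta(\Phi)$ once $M$ exceeds a constant multiple of $\Phi$. For fixed $M$, a buffer of order $L^{1/M}/\log L$ is necessary and sufficient to match randomized algorithms within a constant factor.
- **The Exact Large-Buffer Limit:** With a large buffer the optimal ratio is $(1+o(1))\ln L/\ln\ln L$. Randomization, preemption and resumption do not change even its leading constant.
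- **Learning at the Optimal Ratio:** These ratios remain attainable when rewards are learned from completed tasks only.

## 2 RELATED WORK

**Scheduling without a Buffer.** On one machine the deterministic ratio is $\Theta(L/\log L)$, by results on broadcast scheduling [Zheng et al., 2006, Ting, 2008]. Dürr et al. [2012] obtain the same order with deadlines and resumption. Canetti and Irani [1998] proved a polylogarithmic randomized lower bound for scheduling with deadlines, and Azar and Gilon [2017] raised it to the optimal logarithmic order. Restricted reward functions admit constant ratios; see Borodin et al. [2026]. In these models waiting is limited by deadlines. In ours, waiting tasks compete for space.

**Buffers with Values and Processing Times.** Chuprikov et al. [2018] study one queue of packets that differ in both value and work. This is our model with $M=1$ and resumption. They prove linear lower bounds for natural priority rules. Cohen and Scalosub [2017] select a class of packets at random, at a cost that depends on the ranges of both work and value.

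The closest lower bound is due to Azar and Gilon [2017]. They prove $\Omega(\log\kappa/\log\log\kappa)$ for FIFO buffers, where $\kappa$ is the maximum length or value. Theorem 4.1 is a counterpart for freely ordered buffers that also gives the dependence on $B/M$ and the leading constant. We know of no earlier matching algorithm.

Wang et al. [2026] introduce the multi-machine model used here and sketch a deterministic lower bound similar to Theorem 5.1. Our proof of that theorem borrows their geometric ladder of lengths and their geometrically growing rewards. We also use random selection of a class [Awerbuch et al., 1994] and list scheduling [Graham, 1966].

**Bandits in Scheduling.** Wang et al. [2026] and Genalti et al. [2026] measure a learner against a fraction of the offline optimum. We use this benchmark, together with standard upper confidence bounds [Auer et al., 2002].

## 3 SETTING

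**Online Scheduling with a Finite Buffer.** The integers $M\ge1$, $B\ge0$ and $L\ge2$ are known. An instance is a finite set of tasks. Task $j$ has an arrival slot $b_j$, a length $\ell_j\in\{1,\dots,L\}$ and a reward $r_j\ge0$. Its *density* is $r_j/\ell_j$. For a set $Y$ of tasks, $r(Y)$ and $\ell(Y)$ denote total reward and total length.

At the start of each slot, the scheduler sees the arrivals. It may discard any tasks, including running ones, and start tasks on free machines. At most $B$ tasks may remain waiting. The running and waiting tasks are *present* in that slot, so at most

$$S=M+B$$

tasks are present. A task pays its reward after $\ell_j$ uninterrupted slots on one machine. There are no deadlines. The buffer limits the number of stored tasks, not what the scheduler may remember.

An algorithm is *$c$-competitive* if $\mathrm{OPT}\le c\,\mathbb E[\mathrm{ALG}]$ on every instance, where OPT is the offline optimum with the same $M$ and $B$. Thus $c$ is the reciprocal of the ratio used by Wang et al. We write $c_{\rm det}$ and $c_{\rm rand}$ for the optimal deterministic and randomized ratios.

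**Resumable Variant.** Here a preempted task may return to the buffer and keep its progress. All our competitive upper bounds hold against the offline optimum of this stronger variant. We assume that an optimal schedule admits only tasks that it completes.

**Stochastic Reward Model.** Each task has one of $N$ types, which is observed on arrival together with its length. Rewards of type $n$ are independent draws from a 1-subgaussian distribution with unknown mean $\mu_n\in[0,1]$. They are observed only on completion. Arrivals, lengths and types are fixed in advance, and all arrivals occur by slot $T$.

## 4 RANDOMIZED SCHEDULING WITH KNOWN REWARDS

This section shows that $c_{\rm rand}=\Theta(\Phi)$. Section 4.1 gives the lower bound and Section 4.2 the algorithm.

### 4.1 WORST-CASE COMPETITIVE RATIO ANALYSIS

**Theorem 4.1.** *For every integer $a\ge2$, every randomized algorithm, even with resumption, has competitive ratio at least*

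$$\frac{a-1}{a+2}\cdot\frac{\ln L}{\ln(a^2\lceil\gamma\rceil)}.$$

*In particular, $c_{\rm rand}=\Omega(\Phi)$. Moreover, $c_{\rm rand}\ge(1-o(1))\ln L/\ln\ln L$ as $L\to\infty$, uniformly in $M$ and $B$.*

The instance alternates bursts and pauses. Each burst contains $S$ tasks at every length scale, and each pause has a random scale. The algorithm must divide its space among the scales before it learns which one matters. The proof is in Appendix A.

### 4.2 TWO-MODE FRAME ALGORITHM

We describe the main case, $\min\{B/M,\ln L\}\ge32$. Set

$$K=\left\lfloor\min\{B/M,\ln L\}^{1/5}\right\rfloor,\qquad m=\lceil\log_KL\rceil,\qquad d=\left\lfloor\frac{B}{2MK}\right\rfloor .$$

Then $K\ge2$, $d\ge4$, $m\ge K^4$ and $m=O(\Phi)$.

A task has *class* $i$ if $i\ge1$ is the least integer with $\ell_j\le K^i$. For each class $i\le m$, cut time into *frames* of $F_i=dK^i$ slots, starting at slot 1. Any two frames are nested or disjoint.

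For a class-$i$ frame $I$, let $A(I)$ be the class-$i$ tasks that arrive in the preceding class-$i$ frame. For the first frame this set is empty. We use two subsets of $A(I)$, breaking ties by arrival order.

- $D(I)$ is the longest prefix, in decreasing order of density, with total length at most $M(d-1)K^i$.
- $P(I)$ consists of the $Md$ tasks of largest reward, or all tasks if there are fewer.

The *weight* of $I$ is $w(I)=r(P(I))$. It is known when $I$ begins, whether or not those tasks were stored.

Frame $I$ is *live* in slot $t\in I$ if the frames $J\subsetneq I$ that begin at or before $t$ have total weight at most $K^2w(I)$. The live slots form an initial segment of $I$.

**Algorithm 1** Two-Mode Frame Scheduling

> Choose the density mode with probability $19/21$, and the value mode otherwise.
>
> **Density mode.**
> 1. Draw one class uniformly at random.
> 2. For each frame $I$ of that class, collect $D(I)$ during the preceding frame and list-schedule it during $I$.
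>
> **Value mode.**
> 1. Draw a uniformly random set of $K$ classes and *mark* all their frames.
> 2. For each marked frame $J$, collect $P(J)$ during the preceding frame.
> 3. If a marked frame $I\supsetneq J$ is live when $J$ begins, discard $P(J)$.
> 4. Otherwise run $P(J)$, with at most $d$ tasks per machine, for as long as $J$ is live. Then discard whatever remains of it.

**Theorem 4.2.** *In the main case, Algorithm 1 is $42m$-competitive. For all $M$, $B$ and $L$, we have $c_{\rm rand}=O(\Phi)$.*

*Proof sketch:* If the optimum admits little work from $A(I)$, the densest tasks are nearly as good. If it admits much work, it must keep a backlog throughout $I$. This backlog occupies a fraction $\Omega(1/K)$ of its space, so only $O(K)$ such frames overlap.

On these frames, $P(I)$ may be worth only an $\Omega(1/K)$ fraction of what the optimum earns. The value mode recovers this factor by following $K$ classes at once. The liveness rule bounds the interference between those classes by an amount that the density mode can pay for. The complete proof is in Appendix B.

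## 5 DETERMINISTIC SCHEDULING WITH KNOWN REWARDS

### 5.1 WORST-CASE COMPETITIVE RATIO ANALYSIS

A deterministic algorithm faces a second obstacle. The adversary can wait until it starts a long task and only then send shorter ones.

**Theorem 5.1.** *If $q=\lfloor L^{1/M}\rfloor/S\ge32$, then $c_{\rm det}\ge q/(24\ln q)$. Consequently, $c_{\rm det}=\Omega(\Psi+\Phi)$ for all $M$, $B$ and $L$.*

The proof, in Appendix C, attaches a separate stream of shorter tasks to each running task. This handles every way of postponing tasks in the buffer.

### 5.2 BUCKETED DENSITY FIRST ALGORITHM

The next algorithm divides space equally among length classes and gives time to the densest class. It has two parts. A *selector* decides which tasks to commit to, and an *executor* runs them.

The selector has positive integer parameters $k$ and $p$. Each class $i$ has an integer *nominal length* $\lambda_i$, with $\ell_j\le\lambda_i\le K\ell_j$ for all its tasks. The parameter $K$ is chosen anew in each application.

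**Algorithm 2** Selector of Bucketed Density First (BDF)

> Give each class an empty bucket and a counter equal to 0. In every slot:
> 1. Insert the arrivals, and keep the $k$ tasks of largest reward in each bucket.
> 2. Perform $p$ steps. A step does nothing if all buckets are empty. Otherwise:
>    - Let $u_i$ be the largest reward in bucket $i$. Choose a nonempty bucket maximizing $u_i/\lambda_i$ and increment its counter.
>    - If the counter reaches $2\lambda_i$, reset it. Remove a task of reward $u_i$ from the bucket and *commit* to it.

**Lemma 5.2.** *Let $U$ be the total committed reward. The optimum earns at most*

$$\left(1+\frac{2KM}{p}+\frac Sk\right)U$$

*from the classes given to the selector. The tasks committed in any $\tau$ consecutive slots have total nominal length at most $p\tau/2+\sum_i\lambda_i$.*

*Proof.* Give a step on bucket $i$ the credit $u_i/(2\lambda_i)$. The value $u_i$ does not decrease between commitments from that bucket, and a bucket becomes empty only through a commitment. All buckets eventually empty, so the total credit is at most $U$.

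Let $j$ be a class-$i$ task that the optimum completes in slot $C_j$. There are three cases.

1. *The selector commits to $j$.* These tasks have total reward at most $U$.

2. *Before every step in slots $b_j,\dots,C_j$, bucket $i$ contains a reward of at least $r_j$.* The $\ell_j$ slots in which the optimum runs $j$ then carry credit at least $\ell_jp\,r_j/(2\lambda_i)\ge p\,r_j/(2K)$. Each slot is counted for at most $M$ tasks. These tasks therefore total at most $(2KM/p)U$.

3. *Neither holds.* Then $j$ was evicted, which left $k$ rewards of at least $r_j$ in its bucket, and this number later fell to zero, no later than slot $C_j$. Inserting and trimming cannot decrease the number. Hence $k$ rewards of at least $r_j$ were committed in slots $b_j,\dots,C_j$. Charge $r_j/k$ to each. A committed task is charged only by tasks present in the optimal schedule in the slot of its commitment. It thus receives at most $S/k$ times its own reward.

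For the second claim, $n_i$ commitments from class $i$ within a window require at least $2\lambda_i(n_i-1)$ steps in that window. The window has $p\tau$ steps. □

The loss $K$ from rounding lengths and the loss $S/k$ from dividing space are added, not multiplied. With $M=p=1$ and $k\approx B/\log_KL$, the ratio is about $2K+\log_KL$. This leads to the sharp constant.

**Theorem 5.3.** *Let $L\to\infty$, let $g=\min\{M,\lceil\ln\ln L\rceil\}$, and suppose that $B\ge ML^{1/g}$. A deterministic algorithm that never preempts has ratio $(1+o(1))\ln L/\ln\ln L$, uniformly in such $M$ and $B$. Hence $c_{\rm det}$ and $c_{\rm rand}$ both have this asymptotic value.*

With less space, abandoning long tasks saves a further logarithmic factor. With many machines, Algorithm 1 can be derandomized.

**Theorem 5.4.** *(a) For all parameters, $c_{\rm det}=O(M^2\Psi+M\Phi)$. Thus $c_{\rm det}=\Theta(\Psi+\Phi)$ for every fixed $M$.*

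*(b) There is an absolute constant $C$ such that $c_{\rm det}=\Theta(\Phi)$ whenever $M\ge C\Phi$.*

The proofs are in Appendices D and E.

## 6 ONLINE SCHEDULING WITH UNKNOWN REWARDS

Let $\mathrm{OPT}^\mu$ be the offline optimum when each reward is replaced by its mean. The $1/c$-approximate regret is

$$\mathrm{Reg}(T)=\mathrm{OPT}^\mu/c-\mathbb E[\text{reward collected by slot }T].$$

Given any algorithm for known rewards, divide time into phases of $\tau=\lceil\sqrt{ST/(NM)}\rceil$ slots. At the start of a phase, discard all tasks and compute the indices

$$\mathrm{UCB}_n=\hat\mu_n+\sqrt{6\ln(MT)/T_n},$$

clipped to $[0,1]$. Here $T_n$ counts completed tasks of type $n$, and $\hat\mu_n$ is their average reward. The index is 1 if $T_n=0$. During the phase, run a fresh copy of the algorithm, with fresh random bits and with the indices as rewards.

**Theorem 6.1.** *If the given algorithm is $c$-competitive and $T\ge\max\{N,S,2\}$, then*

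$$\mathrm{Reg}(T)=O\left(\sqrt{NMT(S+\ln T)}\right).$$

*Conversely, fix $M$, $B$, $L$ and $N\ge1+\ln L$. For any $c$ below the bound of Theorem 4.1, every learner has worst-case regret linear in $T$.*

The proof is in Appendix F.

## 7 DISCUSSION AND EXTENSION

**The earlier buffered guarantee.** Theorems 7.1 and F.2 of Wang et al. [2026] assert, in our convention, that $c_{\rm det}\le M(1+3L^{1/M}/(B+1))$. For $M=1$ and $B\ge L$, this would give $c_{\rm det}\le4$, contrary to Theorem 4.1. The final rearrangement in their proof introduces a factor $B+1$ that the preceding inequality does not supply. We use none of their theorems.

**Packet queues.** With resumption, the sharp constant requires only a logarithmic buffer. This gives the optimal ratio in the setting of Chuprikov et al. [2018], for unrestricted values.

**Theorem 7.1.** *In the resumable variant with $M=1$ and $B\ge\ln L$, the optimal deterministic and randomized ratios are both $(1+o(1))\ln L/\ln\ln L$.*

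The proof is in Appendix D.

**What remains open.** When $M$ grows but stays below $C\Phi$, our general deterministic bounds differ by a factor $O(M^2)$, which is $O(\log^2L)$. We also leave open the leading constant for small buffers. Our algorithms reorder tasks, so they do not settle the FIFO problem.

## 8 CONCLUSION

For a fixed number of machines, the competitive ratio has two parts. The term $\Psi$ is the cost of being caught with all machines occupied. Either randomization or a large buffer removes it. The term $\Phi$ is the cost of deciding what to keep without knowing how much time will be available. A buffer lowers it from order $\log L$ to $\ln L/\ln\ln L$, and no further.

## A PROOF OF THEOREM 4.1

Let $K=a^2\lceil\gamma\rceil$, $m=1+\lfloor\log_KL\rfloor$ and $\beta=\lceil S/M\rceil$. Then $m\le1+\ln L$ and $\beta\le2+B/M$, so $\min\{m,\beta\}\le\gamma$. Also $M\beta\le2S$.

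**Step 1: The instance.** A task of level $i\in\{0,\dots,m-1\}$ has length $K^i$ and reward $a^i$. There are $n$ consecutive rounds. In the first slot of each round, $S$ tasks of every level arrive. The round lasts $\beta K^G$ slots, where $G\in\{0,\dots,m-1\}$ is drawn independently with $\Pr(G\ge i)=a^{-i}$.

An offline schedule completes all $S$ tasks of level $G$ within the round. Since

$$\mathbb E[a^G]=1+(m-1)(1-1/a)\in[m(1-1/a),\,m],$$

we have $\mathbb E[\mathrm{OPT}]\ge nSm(1-1/a)$.

**Step 2: The algorithm.** Credit the algorithm with a task's density for each slot of processing, even if the task is later abandoned. Its reward is at most its credit.

Only the tasks present in the first slot of a round can be processed in that round. There are at most $S$ of them, and they are chosen independently of $G$. Condition on them.

A task of level $i$ earns credit at most $a^i$. The tasks of level at most $G$ therefore contribute at most $S$ in expectation.

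We bound the tasks of level above $G$ in two ways. First, their density is at most $(a/K)^{G+1}$, so their expected credit is at most

$$\mathbb E\left[M\beta K^G(a/K)^{G+1}\right]\le2Sma/K.$$

Second, one task of level $i$ contributes, on the event $G<i$, an expected credit of at most

$$\sum_{h<i}a^{-h}\,\beta K^h(a/K)^i\le2\beta a/K.$$

The smaller of the two resulting bounds is at most $2S\gamma a/K\le2S/a$.

**Step 3: The ratio.** After the last round, at most $Sa^{m-1}$ credit remains available. Thus

$$\mathbb E[\mathrm{ALG}]\le nS(1+2/a)+Sa^{m-1}.$$

Letting $n\to\infty$ gives a ratio of at least $m(a-1)/(a+2)$, and $m\ge\log_KL$. The two consequences follow from $a=2$ and $a=\lceil\ln\ln L\rceil$, respectively. □

## B PROOF OF THEOREM 4.2

List scheduling finishes a set $Y$ on $p$ machines within $\ell(Y)/p+\max_{j\in Y}\ell_j$ slots, because all machines are busy until the last task starts.

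Put $V=\sum_I r(D(I))$ and $W=\sum_Iw(I)$, summing over the frames of all classes. The analysis of the density mode and Steps 2–3 use only $K\ge2$ and $d\ge4$.

**Step 1: Feasibility.** Both $D(I)$ and $P(I)$ can be collected online, since a task excluded from the current prefix never re-enters it.

The set $D(I)$ has at most $MdK$ tasks, and list scheduling finishes it within $F_i$ slots. The density mode stores at most two such sets, hence at most $2MdK\le B$ tasks. Its expected reward is

$$E_1=V/m.$$

The value mode stores at most $2Md$ tasks for each of $K$ classes. Two frames $J\subsetneq I$ never use the machines simultaneously, because $I$ would then have been live when $J$ began.

**Step 2: Density prefixes.** Let $I$ have class $i$. If $D(I)\ne A(I)$, then

$$\ell(D(I))>M(d-1)K^i-K^i\ge MF_i/2.$$

A density prefix solves the fractional knapsack problem whose capacity is its own length, and the fractional optimum is concave in the capacity. Hence, for $Y\subseteq A(I)$ and $\theta\ge1$,

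$$\ell(Y)\le\theta MF_i\quad\Longrightarrow\quad r(Y)\le2\theta\,r(D(I)).\tag{1}$$

This is trivial when $D(I)=A(I)$. Taking $Y=P(I)$ gives $W\le2V$.

**Step 3: Heavy frames.** Let $O(I)$ be the tasks of $A(I)$ that the optimum completes. Call $I$ *heavy* if $\ell(O(I))>3MF_i$, and let $H$ be the total weight of heavy frames. Since $d\ge4$,

$$S<M+2MK(d+1)\le3KMd.$$

By the end of $I$, the optimum has done at most $2MF_i$ units of work on $O(I)$. If $I$ is heavy, more than $MF_i$ units remain. More than $Md$ tasks of $O(I)$ are then present throughout $I$. The sets $O(I)$ are disjoint, so

$$\text{each slot lies in at most }3K\text{ heavy frames.}\tag{2}$$

At most $MF_i/K^{i-1}=KMd$ tasks of $O(I)$ finish in their arrival frame. The others are present in its last slot. Thus $|O(I)|\le4KMd$, which gives $r(O(I))\le4Kw(I)$. Use this bound on heavy frames and (1) on all others:

$$\mathrm{OPT}\le6V+4KH.\tag{3}$$

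**Step 4: The value mode.** Call a frame *safe* if it is live in all its slots. An unsafe frame $I$ satisfies $K^2w(I)<\sum_{J\subsetneq I}w(J)$. Sum this over the unsafe heavy frames. By (2), each $J$ is counted at most $3K$ times. Therefore

$$\sum_{I\text{ safe}}w(I)\ge H-3W/K.\tag{4}$$

Say that $I$ *blocks* $J$ if $J\subsetneq I$ and $I$ is live when $J$ begins. By the definition of liveness,

$$\sum_I\ \sum_{J\text{ blocked by }I}w(J)\le K^2W.\tag{5}$$

Safety and blocking depend only on the instance.

A frame is marked with probability $\pi=K/m$. Two frames of different classes are both marked with probability at most $\pi^2$. A safe marked frame earns its full weight unless a marked frame blocks it. The expected reward $E_2$ of the value mode thus satisfies

$$E_2\ge\pi(H-3W/K)-\pi^2K^2W\ge\pi(H-4W/K),$$

where we used $m\ge K^4$. Hence $KH\le mE_2+8V$. Substituting into (3) gives

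$$\mathrm{OPT}\le38mE_1+4mE_2=42m\left(\tfrac{19}{21}E_1+\tfrac2{21}E_2\right).$$

**Step 5: The remaining parameters.** Suppose that $\min\{B/M,\ln L\}<32$. Then $\Phi=\Theta(\ln L)$. Take $K=2$ and $m=\lceil\log_2L\rceil$.

If $B\ge16M$, then $d=\lfloor B/(4M)\rfloor\ge4$. Inequality (3) and $H\le W\le2V$ give $\mathrm{OPT}\le22V$. The density mode alone is $22m$-competitive.

If $B<16M$, draw a class $i$ and a parity uniformly. Cut time into windows of $2^i$ slots. In each window of the chosen parity, maintain the $M$ most valuable class-$i$ arrivals so far. Start a task when it enters this set, and abandon it if it leaves unfinished. The final set finishes by the end of the next window.

By the count in Step 3, the optimum completes at most $S+2M\le19M$ class-$i$ arrivals from any window. The ratio is therefore at most $38m$. □

## C PROOF OF THEOREM 5.1

Let $\rho=\lfloor L^{1/M}\rfloor$ and $\varepsilon=2\ln q/\rho$. Since $\rho\ge q\ge32$, we have $\varepsilon\le1/4$. A task of level $i\in\{0,\dots,M\}$ has length $\rho^i$.

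**Step 1: The instance.** Release a root task of level $M$ and reward 1. A task is *active* in a slot if the algorithm runs it and it is either the root or has an active parent in that slot.

Suppose that task $x$ of level $i\ge1$ starts in slot $t_x$. Whenever $x$ is active in slot $t_x+h\rho^{i-1}$, for an integer $h\ge0$, release a child of $x$ in the next slot. This child has level $i-1$ and reward $\varepsilon(1+\varepsilon)^hr_x$. Each task has at most $\rho$ children, so the instance is finite.

By induction from the root, the active slots of a task form an initial segment of its run. No task of level 0 is ever active, since that would require $M+1$ machines.

Let $x$ have $n_x$ children, and let $Z_x$ be the total reward of $x$ and its children. Then $Z_x=(1+\varepsilon)^{n_x}r_x$, and each child has reward at most $\varepsilon Z_x$. If $Z$ is the total reward released, then $\sum_xZ_x\le2Z$.

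**Step 2: The algorithm.** A completed task $x$ that is active in its last slot has $\rho$ children. Hence $r_x=(1+\varepsilon)^{-\rho}Z_x\le Z_x/q$.

Every other completed task finishes after the last active slot $e$ of its parent $x$. It was either present in slot $e$ or released in slot $e+1$. Since $x$ itself is present in slot $e$, it has at most $S$ such children. Therefore

$$\mathrm{ALG}\le2Z(1/q+S\varepsilon)\le6Z\ln q/q.$$

**Step 3: The optimum.** For every $x$, run all its children except the last, each on arrival, on the machine that the algorithm used for $x$. They occupy disjoint intervals inside the run of $x$. The resulting schedule is therefore feasible, and it earns at least $Z-1-2\varepsilon Z$.

Running only the root earns 1. The better of these two schedules earns at least $(1-2\varepsilon)Z/2\ge Z/4$, which proves the bound.

If $q<32$, then $\Psi=O(1)$. Otherwise $\Psi=\Theta(q/\ln q)$. Theorem 4.1 supplies the term $\Phi$. □

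## D PROOFS OF THEOREMS 5.3 AND 7.1

**Lemma D.1.** *Let $1\le x\le y$ and $K\ge2$ be integers. For tasks with lengths in $[x,y]$, BDF can be run with $m\le1+\log_K(y/x)$ classes so that every committed task is completed. It needs no preemption, $p$ machines, and at most $mk+14p\max\{1,y/(xK)\}$ buffer places.*

*Proof.* Give task $j$ the nominal length $\min\{y,xK^i\}$, where $i\ge1$ is least with $xK^i\ge\ell_j$. The distinct nominal lengths sum to at most $3y$.

Cut time into *periods* of $8y$ slots. The commitments of one period form a *batch*. By Lemma 5.2, its total nominal length is at most $4py+3y\le7py$. The executor list-schedules it in the next period, and it finishes within $8y$ slots.

A batch has at most $7py/\min\{y,xK\}$ tasks. Only the buckets and two batches are stored at any time. □

For an integer $g\ge1$, we can partition $\{1,\dots,L\}$ into at most $g$ ranges $[x,y]$ with $y/x\le L^{1/g}$, by cutting at the powers of $L^{1/g}$.

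**Proof of Theorem 5.3.** Apply Lemma D.1 separately to each range, with

$$p=\lfloor M/g\rfloor\ge M/(2g),\qquad K=\left\lceil\ln L/(\ln\ln L)^3\right\rceil.$$

All batches together need at most $14M(1+L^{1/g}/K)=o(B)$ places. The total number of classes is at most

$$\bar m=g+\log_KL=(1+o(1))\ln L/\ln\ln L.$$

Since $B/\bar m\to\infty$, we can take $k=(1-o(1))B/\bar m$. Also $S=(1+o(1))B$. Summing Lemma 5.2 over the ranges gives a ratio of at most

$$1+4Kg+S/k=(1+o(1))\ln L/\ln\ln L.$$

Theorem 4.1 matches this. □

**Proof of Theorem 7.1.** Run the selector on $[1,L]$, with the $m$ classes of Lemma D.1, the same $K$ as above, $p=1$ and $k=\lfloor B/m\rfloor-1$.

When the selector steps on class $i$, process the previously committed class-$i$ task if it is unfinished. That task finishes by the next commitment from its class. When all buckets are empty, process any unfinished committed task.

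At most $m(k+1)\le B$ tasks are present, and every committed task finishes. Since $B/m\to\infty$, Lemma 5.2 gives ratio $1+2K+(1+o(1))m\le(1+o(1))\ln L/\ln\ln L$. Theorem 4.1 matches this. □

## E PROOF OF THEOREM 5.4

### E.1 PART (a)

Let $R=L^{1/M}$. Split the lengths into at most $M$ ranges $[x,y]$ with $y/x\le R$. Give each range one machine and $b=\lfloor B/M\rfloor$ buffer places. It suffices to prove the bound for each range.

**Case $b<64$.** We use the following result of Ting [2008], specialized to requests for distinct pages with tight deadlines. On one machine without a buffer, if lengths differ by a factor at most $R$, some deterministic algorithm has ratio $O((2+R)/\ln(2+R))$.

Every task completed by the buffered optimum is present throughout $[b_j,b_j+\ell_j)$. At most $S$ of these intervals meet in any slot, so they split into $S$ families of disjoint intervals. Ting's algorithm therefore has ratio $O(S(2+R)/\ln(2+R))$ against the buffered optimum. Since $S\le65M$ and $Q\le2+R\le SQ$, this is $O(M^2\Psi)$.

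**Case $b\ge64$.** Now $S\le2Mb$. Set

$$Q'=4+R/b,\qquad \Lambda=\lfloor\log_4Q'\rfloor,\qquad K=\left\lceil56Q'/\Lambda+\sqrt{\ln L}\right\rceil,\qquad z=\lceil y/\Lambda\rceil.$$

Call a task *short* if its length is at most $z$, and *long* otherwise.

*Step 1: Two selectors.* For short tasks, if there are any, form batches as in Lemma D.1. Use $p=1$, periods of $8z$ slots and $k=\lfloor b/(4m)\rfloor$.

Since $\Lambda^2\le Q'$, we have $\Lambda\le K$, and so $R\le K\Lambda b\le K^2b$. Thus $m\le3+\log_2b\le b/4$ and $k\ge b/(8m)$. Also $m\le1+\log_KL=O(\Phi)$.

For long tasks, use one class of nominal length $4\Lambda z$, with $p=1$ and bucket size $\lfloor b/4\rfloor$. Lemma 5.2 applies with $4\Lambda$ in place of $K$. Group the periods into *epochs* of $\Lambda$ periods. Long commitments are at least $8\Lambda z$ slots apart, so each epoch contains at most one.

The buckets use at most $b/2$ places. Since $z/x\le R/\Lambda+1$, two short batches use at most $14+b/4$. One more place holds the committed long task. The total is at most $b$.

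*Step 2: Sharing the machine.* At the start of an epoch, start the long task committed in the previous epoch. Let $\omega$ be its reward, or 0 if there is none. Let $v_1,\dots,v_\Lambda$ be the rewards of the short batches due in the periods of this epoch. Each $v_s$ is known when its period begins.

Discard batches until the first $s$ with

$$v_s\ge2^{s-\Lambda}\omega.$$

At that point, abandon the long task if it is unfinished, and run batches $s,\dots,\Lambda$.

If no such $s$ exists, the epoch earns $\omega\ge\frac12\sum_hv_h$. Otherwise it earns at least $\sum_{h\ge s}v_h$, and

$$v_s\ge2^{s-\Lambda}\omega\ge\sum_{h<s}v_h.$$

In both cases it earns at least $\max\{\frac12\sum_hv_h,\ 2^{-\Lambda}\omega\}$.

*Step 3: The ratio.* Apply Lemma 5.2 to both selectors. The ratio is at most

$$2(1+2KM+16mM)+2^\Lambda(1+8\Lambda M+16M).$$

We have $2^\Lambda\le\sqrt{Q'}$ and $\sqrt{\ln L}=O(\Phi)$, so this is $O(M(Q'/\ln Q'+\Phi))$. Finally, $Q\le Q'\le2MQ$, which gives $O(M^2\Psi+M\Phi)$. □

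### E.2 PART (b)

Use the parameters and notation of Appendix B. Choose $C$ so that $M\ge2m$, and let $p=\lfloor M/(2m)\rfloor\ge M/(4m)$. In the main case, run smaller versions of both modes on all classes, keeping $d$, the frames and their weights unchanged.

For the density mode, give each class $p$ machines and replace $M$ by $p$ in the definition of its prefix. The new prefix is either all of $A(I)$ or has length at least $pF_i/2$. By concavity, its reward is at least $p\,r(D(I))/(2M)$. This mode therefore earns at least $V/(8m)$.

For the value mode, collect the $Kpd$ most valuable tasks of each $A(I)$. They are worth at least $Kw(I)/(4m)$. Form $\lfloor m/K\rfloor\ge K^3$ teams of $Kp$ machines. A frame that is live when it begins takes a free team, if one exists, and holds it while live. Frames beginning together are considered from the largest down. Tasks of a frame without a team are discarded from this mode.

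A frame that finds no free team is blocked by at least $K^3$ frames. By (5), such frames have total weight at most $W/K$. By (4), this mode earns at least $(KH-4W)/(4m)$.

Each mode uses at most $mp\le M/2$ machines and $2mKpd\le B/2$ places. A task selected by both modes is assigned, when its frame begins, to the density mode, which always completes it. The combined algorithm thus earns at least as much as either mode. Inequality (3) and $W\le2V$ give $\mathrm{OPT}\le320m\,\mathrm{ALG}$.

Outside the main case, use the density mode alone if $B\ge16M$. If $B<16M$, give $p$ machines to each of the $2m$ class and parity pairs in Step 5 of Appendix B, and keep the best $p$ arrivals per window. Both ratios are $O(m)=O(\Phi)$. Theorem 4.1 gives the lower bound. □

## F PROOF OF THEOREM 6.1

**Step 1: Concentration.** At most $MT$ tasks finish by slot $T$. Let $\hat\mu_{n,s}$ be the average of the first $s$ reward samples of type $n$. Let $\mathcal E$ be the event that

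$$|\hat\mu_{n,s}-\mu_n|\le\sqrt{6\ln(MT)/s}\qquad\text{for all }n\text{ and }s\le MT.$$

A union bound gives $\Pr(\mathcal E^c)\le\delta:=2N/(MT)^2$. On $\mathcal E$, every index is at least the corresponding mean.

**Step 2: Reward measured by the indices.** Let $O_h$ be the mean reward that a fixed optimal schedule earns from arrivals in phase $h$. Then $\sum_hO_h=\mathrm{OPT}^\mu\le MT+S$.

Conditional on the history before phase $h$, the instance given to the fresh copy is fixed. If all indices are at least their means, its optimum is at least $O_h$. Stopping the copy at the end of the phase loses at most $S$ tasks, each of index at most 1. Hence the expected total index value of completed tasks is at least

$$(1-\delta)\,\mathrm{OPT}^\mu/c-S\lceil T/\tau\rceil.$$

**Step 3: Estimation error.** A phase contains at most $M\tau$ completions. For $s>2M\tau$, the $s$-th completion of a type therefore uses an index based on at least $s/2$ samples. On $\mathcal E$, that index exceeds the mean by at most $2\sqrt{12\ln(MT)/s}$. By the Cauchy–Schwarz inequality, the total excess is at most

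$$2NM\tau+4\sqrt{12NMT\ln(MT)}.$$

Outside $\mathcal E$, it is at most $MT$.

A task's completion is determined before its reward is seen. The expected collected reward therefore equals the expected sum of the means of completed tasks. Combining the bounds gives

$$\mathrm{Reg}(T)\le S\lceil T/\tau\rceil+2NM\tau+4\sqrt{12NMT\ln(MT)}+\delta(2MT+S).$$

The choice of $\tau$, together with $T\ge\max\{N,S\}$ and $\ln M\le S$, yields the upper bound.

**Step 4: The converse.** Use the instance of Appendix A with $n=\lfloor T/(\beta L)\rfloor$ rounds. Take one type per level, and divide all rewards by $a^{m-1}$. The bounds proved there hold even for a learner that knows the rewards. For $c$ below the stated bound, they show that the expected regret is $\Omega(n)$, with constants depending on the fixed parameters. Some fixed arrival sequence therefore has regret $\Omega(T)$. □
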